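# The Optimal Budget Ratio of Long Multi-Battle Contests for Value Sets Containing Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with fixed budgets bid in a sequence of auctions, and the one who collects more value wins. Cheng, Chen and Hon found the budget ratio that guarantees a win against an opponent who sees every bid and picks every value from $\{0,1\}$. As the number of battles grows, this ratio tends to 3 for first-price auctions and to 4 for all-pay auctions. We ask which property of the value set determines the limit.

For every set of nonnegative values containing 0 and a positive value, we show that the first-price limit lies between $D+2$ and $D+\frac32\ln D+70$, where $D$ is the length of the longest superincreasing sequence of values. For every $D$, the lower bound is attained, and the upper bound is attained up to an additive constant. For the sets $\{0,1,q,\dots,q^{n-1}\}$ with fixed $q\ge2$, the limit is $n+\lambda(q)\ln n+O(1)$, where $\lambda$ is a devil's staircase. If the loser of each auction pays a fraction $\alpha$ of her bid, each of these limits rises by exactly $\alpha$.

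## 1 Introduction

Patent races, election campaigns and sports series are decided by many battles in succession, and resources spent on one battle are missing from the next. Classical models of such contests charge this spending to the players' utilities [8, 9]. Cheng, Chen and Hon [6] instead treat budgets as hard constraints. They study the *optimal budget ratio* (OBR), the least ratio of budgets with which player $P_1$ is sure to beat an omnipotent player $P_2$.

In their main model, $P_2$ announces the value of each battle just before it is fought, choosing from $\{0,1\}$. The value 0 lets her freeze the score, so $P_1$ may never fall behind. Even so, three times the opponent's budget suffices for any number of battles. A footnote in [6] observes that dynamic programming extends to more values, but gives no ratio for them.

We ask what makes one value set more expensive than another. Natural guesses are the number of values and the ratio between the largest and smallest positive value. We show that the right measure is combinatorial. A sequence of positive numbers is *superincreasing* if each term exceeds the sum of the preceding terms. If $P_2$ announces such a sequence, then $P_1$ must win all of its battles, each at the price of $P_2$'s entire budget. Our main theorem says that all other options of $P_2$ together are worth only a logarithmic additional amount.

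Section 2 gives the model. Section 3 treats arbitrary value sets containing 0, Section 4 treats geometric ones, and Section 5 concludes.

#### Our Results.

Let $V\subseteq[0,\infty)$ contain 0 and a positive value. Let $\mathit{obr}(V)$ be the limit of the first-price OBR as the number of turns grows. Let $D=D(V)$ be the supremum of the lengths of superincreasing sequences in $V$. We prove that $\mathit{obr}(V)$ is finite exactly when $D$ is, and that in this case
$$D+2\ \le\ \mathit{obr}(V)\ \le\ D+\tfrac32\ln D+70 .$$
For each $D$, the least possible ratio is $D+2$, and the supremum is $D+\frac32\ln D+O(1)$ (Theorem 10). We also show that $\mathit{obr}(\{0,1,\dots,k\})=3+\log_2k$ when $k$ is a power of two (Corollary 6). The ratio 3 of [6] is the case $k=1$.

With all-pay ratio $\alpha\in[0,1]$, the limit is exactly $\mathit{obr}(V)+\alpha$ (Theorem 11). In [6], limits are found only for $\alpha\in\{0,1\}$.

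Finally, for fixed $q\ge2$ we determine the ratio of $\{0,1,q,\dots,q^{n-1}\}$ up to an additive constant: it is $n+\lambda(q)\ln n+O(1)$ (Theorem 15). The coefficient $\lambda(q)$ is 0 for $q\le(3+\sqrt5)/2$ and 1 for $q\ge3$, and it rises between these points as a devil's staircase.

#### Related Work.

The closest work is [6], whose model and one-turn recurrence we use. First-price contests are *poorman games* in the sense of Lazarus et al. [11], where the recurrence already appears. Its all-pay form on graphs is studied in [2].

Avni, Henzinger and Ibsen-Jensen [1] show that keeping an energy level positive under steps $\pm1$, starting from level $k$, has threshold budget share $(k+2)/(2k+2)$. This is the ratio $1+2/k$, which also follows from [6] and which we reuse in Lemmas 4 and 5. General weights are treated for mean-payoff objectives in [1, 3], and for energy objectives with discrete bids in [4]. Fikioris et al. [7] guarantee a budget-proportional share of $T$ equally valued auctions, up to $O(\sqrt T)$. To our knowledge, no earlier work determines how the cost of never falling behind depends on the value set.

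The function $\lambda$ is itself known. On $(2,3]$, the function $1+\lambda$ is the inverse of the function studied by Kwon [10], and such staircases describe extremal digit frequencies of $\beta$-expansions [5]. The use of mechanical (Sturmian) words in Lemma 13 comes from that literature. What is new is the role of $\lambda$ in the budget ratio.

## 2 Preliminaries

### 2.1 The Game Model

Throughout, $V\subseteq[0,\infty)$ contains 0 and a positive value. It may be infinite. The game has $T$ turns. In each turn, $P_2$ announces a value $v\in V$, then $P_1$ bids, and then $P_2$ bids knowing $P_1$'s bid. Bids are nonnegative reals within the remaining budgets.

The higher bidder collects $v$ and pays her bid, with ties going to $P_1$. The other player pays $\alpha$ times her own bid, where $\alpha\in[0,1]$ is fixed. First-price auctions have $\alpha=0$. The *lead* is $P_1$'s collected value minus $P_2$'s, and $P_1$ wins if the final lead is nonnegative.

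### 2.2 Problem Definition

Let $f^\alpha_T(d)$ be the least budget that guarantees $P_1$ a win when the lead is $d$, there are $T$ turns left, and $P_2$ has budget 1. It is nonincreasing in $d$, and it is at most $T$ for $d\ge0$. Since $0\in V$, it is nondecreasing in $T$ and infinite for $d<0$. Put $f^\alpha=\lim_T f^\alpha_T$, and omit the superscript when $\alpha=0$. We want to find $\mathit{obr}(V)=f(0)$.

For $L\ge0$ and $W\ge-1$, define
$$\Phi(L,W)=\frac{L(1+W)}{1+L}=W+\frac{L-W}{1+L},\qquad \Phi(\infty,W)=1+W .$$
This function is nonnegative and nondecreasing in both arguments.

**Lemma 1.** *Let $d\ge0$. Then $f^\alpha_0(d)=0$, and $f^\alpha_{T+1}(d)$ is the supremum over $v\in V$ of*
$$\alpha+\Phi(L-\alpha,W-\alpha),\qquad L=f^\alpha_T(d-v),\quad W=f^\alpha_T(d+v),$$
*where this term is replaced by 0 if $L=0$. Every $f_T^\alpha(d)$ is either 0 or at least $\alpha$.*

*Proof.* Use induction on $T$, and suppose that $v$ is announced. If $L=0$, then $W=0$ and $P_1$ needs no budget. If $L=\infty$, she must bid 1 and needs $1+W$.

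Otherwise $\alpha\le L<\infty$. Against a bid $r\in[0,1]$, the best reply is to bid 0 or slightly more than $r$. So $P_1$ needs $\max\{r+W,\ \alpha r+(1-r)L\}$. The first term increases with $r$ and the second does not. They meet at $r=(L-W)/(1+L-\alpha)\in[0,1]$, which gives the formula. The last assertion follows from $\Phi\ge0$. ∎

A *potential* for $V$ is a nonincreasing function $F:\mathbb R\to[0,\infty]$ that is infinite on negative leads and satisfies
$$F(d)\ge\Phi\big(F(d-v),F(d+v)\big)\qquad(d\ge0,\ v\in V).\tag{1}$$

**Lemma 2.** *The function $f$ is the least potential.*

*Proof.* Letting $T\to\infty$ in Lemma 1 shows that $f$ is a potential. For any potential $F$, induction gives $f_T\le F$. ∎

Condition (1) is trivial when $v=0$ or $F(d)=\infty$. For $0<F(d)<\infty$, write
$$\mathrm{gain}=F(d)-F(d+v),\qquad \mathrm{loss}=F(d-v)-F(d).$$
Then (1) is equivalent to
$$\mathrm{gain}\ \ge\ 1-\frac{F(d)}{F(d-v)}=\frac{\mathrm{loss}}{F(d)+\mathrm{loss}},\tag{2}$$
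where the right side is 1 if the loss is infinite. In particular, (1) holds if $\mathrm{gain}\ge1$ or if $\mathrm{loss}\le F(d)\cdot\mathrm{gain}$. A potential also supplies a strategy: $P_1$ bids $\min\{1,\mathrm{gain}\}$ times $P_2$'s remaining budget.

## 3 Finding the Optimal Budget Ratio: Arbitrary Values

We begin with two sources of lower bounds.

**Lemma 3.** *Let $v\in V$ and $0\le d<v$. Then $f(d)\ge1+f(d+v)$. Moreover, if $f(d+2v)\ge a$ for a real $a\ge0$, then $f(d+v)\ge a+1/(a+2)$.*

*Proof.* The first claim is (1) with $f(d-v)=\infty$. It gives $f(d)\ge a+1$, so $f(d+v)\ge\Phi(a+1,a)=a+1/(a+2)$. ∎

**Lemma 4** (cf. [1, 6]). *If $0<v\in V$, $k$ is a positive integer and $d<kv$, then $f(d)\ge1+2/k$.*

*Proof.* For $t\ge0$, let $p_t$ be the value of $f/(1+f)$ at $d+(t-k)v$, read as 1 where $f=\infty$. Then $p_0=1$, and $p_t$ is nonincreasing with some limit $p$. Condition (1) gives $p_{t-1}(1-p_t)\le p_t(1-p_{t+1})$, so all these products are at most $p(1-p)\le1/4$. By induction, $p_t\ge(t+2)/(2t+2)$. Take $t=k$. ∎

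### 3.1 Analysis for First-Price Auctions

We first treat consecutive integers, for which there is an explicit potential. Let
$$\psi(x)=\infty\ \ (x\le0),\qquad \psi(x)=3-\log_2x\ \ (0<x\le1),\qquad \psi(x)=1+2/x\ \ (x\ge1).$$

**Lemma 5.** *The function $\psi$ is a potential for $[0,1]$.*

*Proof.* As a function of $\log_2x$, the expression $1+2/x$ is convex, and it equals $3-\log_2x$ at $x=1$ and $x=2$. Hence $\psi(x)\le1+2/x$ for all $x>0$, and $\psi(x)\le3-\log_2x$ for $0<x\le2$.

Let $0<v\le1$. If $x\ge1$, then
$$1-\frac{\psi(x)}{\psi(x-v)}\le\frac{2v}{x(x-v+2)}\le\frac{2v}{x(x+v)}=\mathrm{gain}.$$
If $0<x<1$, put $t=v/x$. Then $\mathrm{gain}\ge\log_2(1+t)\ge\min\{1,t\}$, which settles the case $t\ge1$. For $t<1$ we have $\mathrm{loss}=-\log_2(1-t)\le3t/(1-t)$. Since $\psi(x)\ge3$, the right side of (2) is at most $t$. ∎

**Corollary 6.** *Every $V$ satisfies $\mathit{obr}(V)\ge D(V)+2$. For every positive integer $k$,*
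$$3+\lfloor\log_2k\rfloor\ \le\ \mathit{obr}(\{0,1,\dots,k\})\ \le\ 3+\log_2k .$$

*Proof.* Take a superincreasing sequence in $V$ of length $m$. Apply Lemma 3 to its first $m-1$ terms and Lemma 4 to its last term. This gives $f(0)\ge(m-1)+3$.

For $\{0,\dots,k\}$ we have $D=\lfloor\log_2k\rfloor+1$. By Lemma 5, the function $d\mapsto\psi((\lfloor d\rfloor+1)/k)$ is a potential for this set. ∎

#### Classes and Cushions.

Now let $V$ be any value set with $D=D(V)<\infty$. Put $s_0=0$. As long as some value exceeds $s_{i-1}$, put
$$g_i=\inf\{v\in V:v>s_{i-1}\},\qquad s_i=s_{i-1}+g_i .$$
By induction, $s_i$ is defined exactly when $V$ has a superincreasing sequence of length $i$, and it is the infimum of the sums of such sequences. So the process has $D$ steps. Also $g_1>0$, since otherwise $D=\infty$.

Every positive $v\in V$ lies in $(s_{c-1},s_c]$ for one $c\in\{1,\dots,D\}$, which we call its *class*. Then
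$$s_{c-1}\ \le\ s_c/2\ \le\ g_c\ \le\ v\ \le\ s_c .$$
We use these inequalities freely, and we set $s_i=g_i=0$ for $i\le0$.

To absorb battles of small value, $P_1$ sets aside a part $z$ of her lead, which we call the *cushion*. We price the cushion by a function of the following kind.

**Lemma 7.** *Let $G(z)=\sum_p\gamma_p\,\sigma_p/(\sigma_p+z)$, where $\gamma_p,\sigma_p>0$ and $\sum_p\gamma_p<\infty$. Then $G$ is continuous, decreasing and convex on $[0,\infty)$. For $z,v\ge0$:*

*(a) if $v\le z/2$, then $G(z-v)-G(z)\le3\,(G(z)-G(z+v))$;*

*(b) $G(z)-G(z+v)\ge\frac1{21}\sum\{\gamma_p: z/2\le\sigma_p\le2v\}$.*

*Proof.* The series converges uniformly, so we can argue term by term. In (a), the ratio of the two differences is $(\sigma_p+z+v)/(\sigma_p+z-v)\le3$. In (b), the drop of $\sigma_p/(\sigma_p+z)$ is least when $z=2\sigma_p$ and $v=\sigma_p/2$, where it equals $\frac13-\frac27=\frac1{21}$. ∎

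#### A Potential for Arbitrary Values.

We split the lead into three parts. The first part is some $s_i$, which records progress along the superincreasing sequence. The second part protects the first, and the cushion protects the second.

For integers $j\le D$, put $N_j=D-j+30$. For $k\in\frac12\mathbb Z$ with $k\le D$, define $y_k$ and $H_k$ by
$$y_j=s_j,\quad y_{j-1/2}=g_j,\qquad H_D=0,\quad H_{j-1/2}-H_j=\frac1{N_j},\quad H_{j-1}-H_{j-1/2}=\frac1{2N_j}.$$
If $j=\lfloor k\rfloor$ and $j'$ is an integer with $j<j'\le D$, then
$$H_k-H_{j'}\ge\sum_{p=j+1}^{j'}\frac1{N_p}\ge\ln\frac{N_j}{N_{j'}}.\tag{3}$$
For $j=\lfloor k\rfloor$ we also have
$$H_j-H_k\le1/N_j,\qquad H_{j-1}-H_k\le3/N_j.\tag{4}$$
Let
$$G(z)=840\sum_{p=1}^D N_p^{-2}\,\frac{s_p}{s_p+z}.$$

An *account* is a triple $(i,k,z)$ with $i\le D$ an integer, $k$ as above, and $z\ge0$. It *covers* the lead $d$ if $s_i+y_k+z\le d$. Its *cost* is
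$$N_i+10+H_k+G(z).$$
Let $F(d)$ be the least cost of an account covering $d$, with $F(d)=\infty$ for $d<0$. Clearly $F$ is nonincreasing.

Negative indices never lower the cost. So for $d\ge0$ the minimum is attained with $i,k\ge0$ and $d=s_i+y_k+z$. Fix $d\ge 0$ and such an optimal account, and write
$$j=\lfloor k\rfloor,\qquad y=y_k\ge s_j,\qquad \Gamma=G(z)-G(z+s_j/2).$$
Let $l$ be the largest integer in $[0,j]$ with $2s_l\le z$.

**Lemma 8.** *We have $N_j\le3N_i$ and $N_l\le2N_j$. For every integer $t\le D$,*
$$F(s_t+z)-F(d)\ \le\ i-t+1/N_j+N_i\Gamma/2 .\tag{5}$$

*Proof.* The account $(i-1,i-1,z)$ covers $d$, so optimality gives $H_k-H_{i-1}\le1$. If $j<i-1$, then (3) yields $N_j\le e\,(N_i+1)\le3N_i$. If $j\ge i-1$, this bound is immediate.

The account $(i,j-1,z+s_j/2)$ also covers $d$, so $\Gamma\le3/N_j$ by (4). On the other hand, Lemma 7(b) gives
$$\Gamma\ge40\sum_{p=l+1}^jN_p^{-2}\ge40\Big(\frac1{N_j}-\frac1{N_l}\Big).$$
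Hence $N_l\le2N_j\le6N_i$.

To prove (5), cover $s_t+z$ by $(t,l,z-s_l)$. By (4) and the last display,
$$H_l-H_k\le\frac1{N_j}+\frac32\sum_{p=l+1}^j\frac1{N_p}\le\frac1{N_j}+\frac9{40}N_i\Gamma .$$
By Lemma 7(a) and convexity,
$$G(z-s_l)-G(z)\le3\,(G(z)-G(z+s_j))\le6\Gamma\le N_i\Gamma/5 .$$
Adding the two estimates and $N_t-N_i=i-t$ gives (5). ∎

**Lemma 9.** *The function $F$ is a potential for $V$.*

*Proof.* Let $v\in V$ be positive, of class $c$. We verify (2), using $F(d)\ge N_i+10$.

*Case 1: $c>i$.* The account $(i+1,k,z)$ covers $d+v$, so $\mathrm{gain}\ge1$.

*Case 2: $v\le z/2$.* The accounts $(i,k,z\pm v)$ cover $d\pm v$, so $\mathrm{loss}\le3\,\mathrm{gain}$ by Lemma 7(a).

From now on, assume $c\le i$ and $v>z/2$.

*Case 3: $c\le j$.* Here $z/2<s_c\le2v$, and in particular $c>l$. Adding $v$ to the cushion and using Lemmas 7(b) and 8, we get
$$\mathrm{gain}\ge G(z)-G(z+v)\ge\frac{40}{N_c^2}\ge\frac3{N_iN_j}.$$
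If $c<j$, then $(i,j-1,z)$ covers $d-v$, so $\mathrm{loss}\le3/N_j\le N_i\cdot\mathrm{gain}$.

If $c=j$, then also $\mathrm{gain}\ge\Gamma$, and $d-v\ge s_i+z$. By (5), $\mathrm{loss}\le1/N_j+N_i\Gamma/2\le N_i\cdot\mathrm{gain}$.

*Case 4: $j<c<i$.* Since $y+v\ge s_{j+1}$, the account $(i,j+1,z)$ covers $d+v$. Thus $\mathrm{gain}\ge1/N_{j+1}$.

If $c\le i-2$, then $(i-1,i-2,z)$ covers $d-v$, because $s_i\ge s_{i-1}+2s_{i-2}$. By (3),
$$\mathrm{loss}\le1-\ln\frac{N_j}{N_{i-2}}\le\frac{N_{i-2}}{N_j}\le F(d)\cdot\mathrm{gain}.$$
If $c=i-1$, then $(i-1,k,z)$ covers $d-v$, so $\mathrm{loss}\le1$. It suffices to show that $\mathrm{gain}\ge1/N_{i-2}$. For $j=i-2$ this follows from the bound above. For $j<i-2$ it follows from (3), since $(i,i-2,z)$ covers $d+v$.

*Case 5: $j<c=i$.* Put $m=i-j$ and $w=s_i-v\in[0,s_{i-1}]$, so that
$$d-v=y+w+z,\qquad d+v=2s_i+y-w+z .$$
We will find $\mu\ge\max\{1,m-1\}$ and $\Gamma'\ge0$ such that
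$$\mathrm{gain}\ge\mu/N_j+\Gamma',\qquad \mathrm{loss}\le\mu+3/N_j+N_i\Gamma'.\tag{6}$$
This implies (2). Indeed, $F(d)+\mu\ge N_j+9$, and so
$$\frac{\mathrm{loss}}{F(d)+\mathrm{loss}}\le\frac{\mu+3/N_j+N_i\Gamma'}{N_j+9}\le\frac{\mu}{N_j}+\Gamma'.$$

- Suppose $w\le y/2$. Then $(i,i,z+s_j/2)$ covers $d+v$, and $d-v\ge s_j+z$. By (3) and (5), we have (6) with $\mu=m$ and $\Gamma'=\Gamma$.

- Suppose $y/2<w\le y$. Then $(i,i,z)$ covers $d+v$, and $(j,j-1,z)$ covers $d-v$. By (3) and (4), we have (6) with $\mu=m$ and $\Gamma'=0$.

- Suppose $w>y$. Then $s_j<s_{i-1}$, so $m\ge2$. Take $\mu=i-\lceil k\rceil$ and $\Gamma'=\Gamma$. Since $d-v\ge2y+z\ge s_{\lceil k\rceil}+z$, the bound on the loss follows from (5). The account $(i,i-\frac12,z+s_j/2)$ covers $d+v$, so $\mathrm{gain}\ge H_k-H_{i-1/2}+\Gamma$. If $k=j+\frac12$, then $H_k-H_{i-1/2}\ge(m-1)/N_j$ by (3). If $k=j$, then $H_k-H_{i-1/2}\ge(\frac32m-1)/N_j\ge m/N_j$.

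This exhausts the cases. ∎

#### Getting the OBR from the Potential.

The factor $\frac32$ is needed in the last subcase, when $m=2$. The following proof includes a value set that exploits this situation repeatedly.

**Theorem 10.** *Let $V\subseteq[0,\infty)$ contain 0 and a positive value, and let $D=D(V)$. If $D=\infty$, then $\mathit{obr}(V)=\infty$. Otherwise,*
$$D+2\le\mathit{obr}(V)\le D+\tfrac32\ln D+70 .$$
*For every positive integer $D$, some such $V$ attains the lower bound, and some such $V$ has $\mathit{obr}(V)\ge D+\frac32\ln D-O(1)$, with an absolute implied constant.*

*Proof.* The lower bound is in Corollary 6, which also shows that $\{0,1,\dots,2^{D-1}\}$ attains it. By Lemmas 2 and 9,
$$\mathit{obr}(V)\le N_0+10+H_0+G(0)\le D+40+\tfrac32\ln\Big(1+\frac D{29}\Big)+\frac{840}{29}\le D+\tfrac32\ln D+70 .$$

For the last claim, let
$$V_n=\{0,1\}\cup\{6s,\,12s,\,16s,\,19s:\ s=19^t,\ 0\le t<n\}.$$
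The sums $s_i$ of this set are $1,7,19,7\cdot19,19^2,\dots,19^n$, so $D(V_n)=2n+1$.

Fix $s=19^t$ with $t<n$, and suppose that $f(57s)\ge a\ge0$. Lemma 3 with the values $6s$ and $12s$ gives $f(5s)\ge2+f(23s)\ge a+2$. With $d=18s$ and $v=19s$, it gives $f(37s)\ge a+1/(a+2)$. Condition (1) with the value $16s$ now yields
$$f(21s)\ge\Phi\Big(a+2,\ a+\frac1{a+2}\Big)=a+\frac3{a+3}.$$
Using $6s$ and $12s$ once more, we get $f(3s)\ge2+f(21s)\ge a+2+3/(a+3)$.

Iterating from $t=n-1$ down to $t=0$ shows that $f(0)\ge f(3)\ge a_n$, where $a_0=0$ and $a_{t+1}=a_t+2+3/(a_t+3)$. Since $a_t\ge2t$, we have $a_t=2t+O(\ln(t+2))$. Therefore
$$a_n=2n+\sum_{t<n}\frac3{2t+3}+O(1)=2n+\tfrac32\ln(n+1)+O(1).$$
For even $D$, add the value $19^n+1$. This raises $D$ by one and cannot lower the ratio. ∎

### 3.2 Analysis for All-Pay Auctions

The all-pay ratio changes the limit by an amount that depends neither on the value set nor on the lead.

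**Theorem 11.** *Let $V\subseteq[0,\infty)$ contain 0 and a positive value, and let $\alpha\in[0,1]$. Then $f^\alpha=f+\alpha$. In particular, the OBR with all-pay ratio $\alpha$ tends to $\mathit{obr}(V)+\alpha$.*

*Proof.* By Lemma 1 and the monotonicity of $\Phi$, induction gives $f^\alpha_T\le f_T+\alpha$.

For the converse, we first claim that for each $d$ we have $f^\alpha_T(d)\ge\alpha$ for all large $T$. This holds for $d<0$. Fix a positive $v\in V$. By Lemma 1, $f^\alpha_T(d-v)\ge\alpha$ implies $f^\alpha_{T+1}(d)\ge\alpha$, so the claim follows by induction on $\lfloor d/v\rfloor$.

Thus, for any $d\ge0$, any $v\in V$ and all large $T$,
$$f^\alpha_{T+1}(d)-\alpha\ \ge\ \Phi\big(f^\alpha_T(d-v)-\alpha,\ f^\alpha_T(d+v)-\alpha\big).$$
Letting $T\to\infty$ shows that $f^\alpha-\alpha$ is a potential. By Lemma 2, it is at least $f$. ∎

### 3.3 Further Discussion

#### Bounded Falling Behind.

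For $V=[0,1]$, Theorem 10 shows that no fixed budget ratio wins contests of every length. Following [6], suppose that $P_1$ may finish behind by at most $b>0$. This is the game with initial lead $b$.

**Corollary 12.** *For $V=[0,1]$ and an allowed deficit $b$, the OBR tends to $1+\alpha+2/b$ if $b$ is a positive integer, and to $3+\alpha+m$ if $b=2^{-m}$ for an integer $m\ge0$.*

*Proof.* By Theorem 11 we may take $\alpha=0$. Lemma 5 gives $f(b)\le\psi(b)$, which is the claimed value.

Let $L=\inf_{d<b}f(d)$. For integer $b$, Lemma 4 gives $L\ge\psi(b)$. For $b=2^{-m}$, the same bound follows from Lemma 3 with the values $2^{-m},\dots,2^{-1}$, and then Lemma 4 with the value 1.

Suppose that $f(b)<L$. Starting at lead $b$, apply (2) along the partial sums of a superincreasing sequence in $[0,1]$ of length $M$. Each lost battle would take the lead below $b$, so each gain is at least $1-f(b)/L>0$. The gains sum to at most $f(b)$, which is impossible for large $M$. ∎

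## 4 Finding the Optimal Budget Ratio: Geometric Values

Fix $q\ge2$ and let $V=\{0,1,q,\dots,q^{n-1}\}$, so that $D(V)=n$. By Theorem 11, it suffices to treat first-price auctions.

Lemma 3 suggests a plan for $P_2$. She announces the values in increasing order, and repeats some of them while keeping the lead below the next value. We first find how often she can repeat, and then show that this plan is optimal up to an additive constant.

### 4.1 Analysis of Repeated Values

Define
$$\theta(\rho)=\Big(1-\frac1q\Big)\sum_{u\ge1}\big(u+\lceil u\rho\rceil\big)q^{-u},\qquad \lambda=\lambda(q)=\max\{\rho\in[0,1]:\theta(\rho)\le1\}.\tag{7}$$
The maximum exists because $\theta$ is increasing and left-continuous, and $\theta(0)=1/(q-1)\le1$.

Let $\tau=\min\{q-1,\ 2+1/q\}$. Given $\xi\ge1$ and a binary word $e_0e_1\cdots$, put $\xi_0=\xi$ and $\xi_{t+1}=1+(\xi_t+e_t)/q$. Here $\xi_t$ is the lead in units of the current value, and $e_t=1$ marks a repeat. The word is *admissible from $\xi$* if $\xi_t<\tau$ whenever $e_t=1$.

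Lowering $\xi$ preserves admissibility. A word is admissible from 1 exactly when $\xi_t+e_t<q$ for all $t$, since either condition keeps every $\xi_t$ below 2. Equivalently,
$$\sum_{u\le t}(1+e_u)q^u<q^{t+1}\quad\text{for all }t.\tag{8}$$

**Lemma 13.** *The word $e_t=\lceil(t+1)\lambda\rceil-\lceil t\lambda\rceil$ is admissible from 1. Every word of length $m$ that is admissible from 1 has at most $\lambda m+1$ ones.*

*Proof.* Fix a position $t$. Let $S_u$ be the sum of the last $u$ terms of $1+e_0,\dots,1+e_t$, or of all the terms if $u>t+1$. Summation by parts gives
$$(\xi_t+e_t)/q=(1-1/q)\sum_{u\ge1}S_uq^{-u}.\tag{9}$$
For the word in the statement, $S_u\le u+\lceil u\lambda\rceil$, with strict inequality for $u>t+1$. So the right side of (9) is less than $\theta(\lambda)\le1$, and the word is admissible.

Let $A_m$ be the largest number of ones in a word of length $m$ admissible from 1. Concatenate two such words, and change the first one of the second word, if there is any, to a zero. The result is admissible from 1: the second word now starts from a state that exceeds 1 by less than 1, and the deleted repeat more than cancels this excess. Hence $A_{m+m'}\ge A_m+A_{m'}-1$, and so $A_{km}\ge k(A_m-1)$.

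We may assume $\lambda<1$. Let $\lambda<\rho\le1$, and choose $M$ so that the first $M$ terms of $\theta(\rho)$ sum to more than 1. By (9), every word of length at least $M$ that is admissible from 1 has a suffix of some length $u\le M$ with fewer than $u\rho$ ones. Removing such suffixes repeatedly gives $A_m\le\rho m+M$ for all $m$. Thus $k(A_m-1)\le\rho km+M$. Let $k\to\infty$ and then $\rho\downarrow\lambda$. ∎

For $\xi\ge1$, let $h(\xi)$ be the supremum of $e_0+\dots+e_m-\lambda m$ over all $m\ge0$ and all words $e_0\cdots e_m$ admissible from $\xi$. The function $h$ is nonincreasing and lower semicontinuous, and $0\le h\le2$ by Lemma 13. Moreover,
$$h(1+\xi/q)\le h(\xi)+\lambda,\qquad\text{and}\qquad h(\xi)\ge h(\xi+1)+1\ \text{ if }\ \xi<\tau\le\xi+1.\tag{10}$$
For the first inequality, prefix a zero to a word. For the second, change the initial zero of a word admissible from $\xi+1$ to a one.

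### 4.2 Analysis for First-Price Auctions

Let $\zeta=1+q^{-1}+q^{-2}\le7/4$, and define
$$R(\xi)=30\ln\frac4{\xi-1}\quad(1<\xi<\zeta),\qquad R(\xi)=h(\xi)\quad(\xi\ge\zeta).$$
Then $R$ is nonincreasing and lower semicontinuous, and $R(\xi)\le30\ln\frac4{\xi-1}$ for $1<\xi\le3$.

Let $C$ be a sufficiently large integer depending on $q$. For integers $i\le n+1$, define $N_i$ and $B_i$ by
$$N_i=n+1-i+C,\qquad B_{n+1}=2C,\qquad B_i-B_{i+1}=1+\frac{\lambda}{N_i}+N_i^{-3/2}\quad(i\le n).$$
In this section the cushion is priced by
$$G(z)=\sum_{p=-\infty}^{n}N_p^{-3/2}\frac{q^{p-1}}{q^{p-1}+z}.$$
Note that $B_i\ge N_i+C$ and $G\le2/\sqrt C$.

An *account* is now a triple $(i,\xi,z)$ with $i\le n+1$ an integer, $\xi>1$ and $z\ge0$. It *covers* $d$ if $\xi q^{i-1}+z\le d$, and its *cost* is
$$B_i+R(\xi)/N_i+G(z).$$
Let $F(d)$ be the least cost of an account covering $d$, with $F(d)=\infty$ for $d\le0$. For $d>0$ the minimum is attained, because the cost is lower semicontinuous and tends to infinity as $i\to-\infty$ or, for fixed $i$, as $\xi\downarrow1$.

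**Lemma 14.** *If $C$ is large enough in terms of $q$, then $F$ is a potential for $V$.*

*Proof.* In this proof, implied constants depend on $q$ but not on $C$ or $n$. Fix $d>0$ and an optimal account, for which $d=\xi q^{i-1}+z$. Let $v=q^{p-1}$ with $1\le p\le n$. Write $N=N_i\ge C$ and $\nu=q^{p-i}$. Then $F(d)\ge N+C$.

*Case 1: $p>i$.* With $\xi'=1+\xi/q$, the account $(i+1,\xi',z)$ covers $d+v$, and $R(\xi')=O(1)$. We also have $R(\xi')\le R(\xi)+\lambda$. For $\xi\ge\zeta$ this follows from (10), as $\xi'\ge\zeta$. For $\xi<\zeta$ it holds because $\xi'>\xi$. Hence $\mathrm{gain}\ge1+N^{-3/2}-O(N^{-2})\ge1$.

*Case 2: $v\le z/2$.* As before, Lemma 7(a) gives $\mathrm{loss}\le3\,\mathrm{gain}$.

From now on, assume $\nu\le1$ and $v>z/2$.

*Case 3: $\xi<\zeta$.* Put $t=\nu/(\xi-1)$. The account $(i,\xi+\nu,z)$ shows that $\mathrm{gain}\ge(30/N)\ln(1+t)$. If $t\le1/2$, the account $(i,\xi-\nu,z)$ shows that
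$$\mathrm{loss}\le-(30/N)\ln(1-t)\le2\,\mathrm{gain}.$$

Suppose $t>1/2$. Since $\nu=1$ or $\nu\le1/2$, we have $\xi-\nu\ge1/(2(1+t))$. So, with $m=\lceil2+\log_2(1+t)\rceil$, the account $(i-m,2,z)$ covers $d-v$. Therefore
$$\mathrm{loss}\le2m+1\le3m\le27\ln(1+t)\le N\cdot\mathrm{gain}.$$

In the remaining cases $\xi\ge\zeta$, and we first show that the cushion cannot be very small. The account $(i,\xi-1/q,z+q^{i-2})$ covers $d$, and $\xi-1/q\ge1+q^{-2}$. Optimality gives
$$G(z)-G(z+q^{i-2})=O(1/N).$$
If $z\le q^{i-1-u}$ for a positive integer $u\le N$, then Lemma 7(b), applied to the indices $i-u,\dots,i-1$, bounds the same difference below by $u(2N)^{-3/2}/21$. Take $u=\lceil K\sqrt N\rceil$ with $K$ large in terms of $q$. For large $C$ we have $u\le N$, and the two bounds would conflict. Hence
$$z>q^{i-1-u},\qquad u=O(\sqrt N),\qquad u\le N.\tag{11}$$
As $v>z/2$, it follows that $p\ge i-u$, and so $N_p\le2N$.

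*Case 4: $\xi\ge\zeta$ and $\xi-\nu\ge1+q^{-2}$.* The account $(i,\xi-\nu,z)$ gives $\mathrm{loss}=O(1/N)$. Adding $v$ to the cushion gives $\mathrm{gain}\ge(2N)^{-3/2}/21$ by Lemma 7(b). Thus $\mathrm{loss}\le N\cdot\mathrm{gain}$.

*Case 5: $\xi\ge\zeta$ and $\xi-\nu<1+q^{-2}$.* Then $\nu=1$, $i=p\le n$ and $\xi<2+1/q$. The account $(i-1,q(\xi-1),z)$ covers $d-v$, and $q(\xi-1)\ge1+1/q$. So $\mathrm{loss}\le1+O(1/N)$.

If $\xi<\tau$, then (10) applies, because $\xi+1>2+1/q\ge\tau$. The account $(i,\xi+1,z)$ gives $\mathrm{gain}\ge1/N$, so $F(d)\cdot\mathrm{gain}\ge1+C/N\ge\mathrm{loss}$.

Otherwise $\xi\ge q-1$, so $d+v\ge q^i+z$. By (11), the account $(i+1,1+q^{-1-u},0)$ covers $d+v$. Hence $\mathrm{gain}\ge1-O(N^{-1/2})-2/\sqrt C\ge1/2$, while $\mathrm{loss}\le2$. Again (2) holds. ∎

**Theorem 15.** *For fixed $q\ge2$ and $\lambda(q)$ as in (7),*
$$\mathit{obr}(\{0,1,q,\dots,q^{n-1}\})=n+\lambda(q)\ln n+O(1),$$
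*where the implied constant depends only on $q$.*

*Proof.* Every positive value is at least 1, so Lemma 1 gives $f_{T+1}(0)\le\max\{f_T(0),\,1+f_T(1)\}$. Hence $f(0)\le1+f(1)$. The account $(0,q,0)$ covers 1, so by Lemma 14,
$$f(0)\le B_0+O(1)=n+\lambda\ln n+O(1).$$

For the lower bound, take the word of Lemma 13 and put $d_t=\sum_{u<t}(1+e_u)q^u$. By (8), $d_t<q^t$. For $t<n$, Lemma 3 with $v=q^t$ shows that
$$f(d_{t+1})\ge a\ge0\quad\text{implies}\quad f(d_t)\ge a+1+\frac{e_t}{a+2}.$$
Thus $f(0)\ge a_n$, where $a_0=0$ and $a_{m+1}=a_m+1+e_{n-1-m}/(a_m+2)$. Since $m\le a_m\le m+\ln(m+1)$,
$$a_n=n+\sum_{m<n}\frac{e_{n-1-m}}{m+2}+O(1).$$
Any $m$ consecutive letters of the word sum to $\lambda m+O(1)$. By summation by parts, the last sum is $\lambda\ln n+O(1)$. ∎

**Remark.** We have $\theta(0^+)=\frac1{q-1}+\frac1q$ and $\theta(1)=\frac2{q-1}$. So $\lambda(q)=0$ exactly when $q\le(3+\sqrt5)/2$, and $\lambda(q)=1$ exactly when $q\ge3$.

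For $0<\rho\le1$, the root $q$ of $\theta(\rho)=1$ is Kwon's number $\Delta(1+\rho)$. By [10, Theorem 2.7], $\Delta$ is strictly increasing, jumps at every positive rational, and has a range of measure zero. Hence $\lambda$ is continuous, nondecreasing and locally constant almost everywhere, with a plateau at each rational height in $(0,1)$. For example, $\lambda=1/2$ from $q=1+\sqrt3$ to $q\approx2.912$.

## 5 Conclusions and Future Work

When an omnipotent opponent may also announce the value 0, the budget ratio of a long contest equals the length of the longest superincreasing sequence of values, up to a logarithmic term. The worst-case coefficient of that term is $\frac32$. For geometric values with ratio $q\ge2$, the coefficient is the largest frequency with which values can be repeated while every new value still exceeds the lead. An all-pay ratio $\alpha$ adds exactly $\alpha$.

Several questions remain. For $\{0,1,\dots,k\}$ with $k$ not a power of two, our bounds differ by less than 1, but we do not know the exact ratio, even for $k=3$. We have not determined the logarithmic term for general geometric sets with $1<q<2$. It would also be useful to know how many turns $P_2$ needs in order to come close to the limiting ratio.
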